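# Optimal Non-Convex Stochastic Optimization beyond Mean-Square Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the cost of finding an $\epsilon$-stationary point of a smooth non-convex function from $\Theta(\epsilon^{-4})$ to $\Theta(\epsilon^{-3})$ stochastic gradients, provided that these gradients are Lipschitz in mean square. ReLU networks violate this condition because their sample gradients jump. We determine the optimal complexity for every mean-square modulus of continuity $\omega$ of the gradient noise. With smoothness $L$, initial gap $\Delta$ and variance $\sigma^2$, it equals, up to universal constants,

$$\frac{L\Delta+\sigma^2}{\epsilon^2}+\frac{\Delta}{\epsilon^3}\left(\int_{\epsilon/L}^{\Delta/\epsilon}\frac{\omega(r)}{r^{3/2}}\,dr\right)^2 .$$

The upper bound evaluates each sample at no more than two points. The lower bound covers all randomized algorithms, including those that reuse a sample at arbitrarily many adaptively chosen points. For the square-root modulus produced by jumps, the complexity is $\Theta(\epsilon^{-3}\log^2(1/\epsilon))$. Thus variance reduction survives discontinuous gradients, at a cost of exactly two logarithms.

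## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$

where $F$ is smooth, possibly non-convex, and accessible only through unbiased stochastic gradients $g(x,\xi)$. In learning problems, $F(x)=\mathbb E f(x,\xi)$ is a population risk and $g$ is computed by backpropagation on the example $\xi$. The goal is an $\epsilon$-stationary point, meaning $\|\nabla F(x)\|\le\epsilon$.

Two cases are well understood. If the noise $\zeta=g-\nabla F$ has bounded variance, stochastic gradient descent (SGD) needs $O(\epsilon^{-4})$ gradients (Ghadimi and Lan, 2013). If also $\mathbb E\|\zeta(x,\xi)-\zeta(y,\xi)\|^2=O(\|x-y\|^2)$, then evaluating one sample at two nearby points cancels most of the noise, and $O(\epsilon^{-3})$ gradients suffice (Fang et al., 2018; Zhou et al., 2018). Both rates are optimal (Arjevani et al., 2023).

The second condition, mean-square smoothness, already fails for one ReLU. Take $f(x,\xi)=\max\{x-\xi,0\}$ with $\xi$ uniform on $[0,1]$. The population risk is smooth, but for $x,y\in[0,1]$ at distance $r$,

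$$\mathbb E|\zeta(x,\xi)-\zeta(y,\xi)|^2=r(1-r).$$

This is of order $r$ rather than $r^2$, because the gradient jumps with probability $r$. The same mechanism appears in hinge losses, quantile losses and max-pooling.

For such problems, the best published stationarity guarantee we know is the $O(\epsilon^{-4})$ of SGD. Retuning the two batch sizes in the standard analysis of SPIDER (Fang et al., 2018) gives $O(\epsilon^{-7/2})$, while the available lower bound is $\Omega(\epsilon^{-3})$. More generally, it has been unknown how much continuity of the noise variance reduction needs, and what rate a given amount of continuity buys.

This paper answers both questions with one formula, which is tight in all parameters for every modulus of continuity.

### 1.1 Our Contributions

We show that normalized descent with a multilevel gradient estimator attains the complexity in the abstract (Theorem 3.1). The assumptions are needed only near a sublevel set. This gives an $O(\epsilon^{-3}\log^2(1/\epsilon))$ bound for training both layers of a two-layer ReLU network with fixed biases and weight decay, when the inputs have bounded marginal densities (Corollary 3.2).

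Our main technical result is a matching lower bound (Theorem 3.3). It shows that the costs of different length scales accumulate, and that no way of sharing samples between scales avoids this. The hard function is not a zero-chain. It has one periodic coordinate and many independent hidden vectors, and its noise is Gaussian.

As a consequence, the rate $O(\epsilon^{-3})$ is attainable if and only if $\int_0^1\omega(r)r^{-3/2}dr<\infty$. The rate of SGD can be improved if and only if $\omega(0+)=0$ (Corollary 3.4).

### 1.2 Related Work

**Variance reduction and its limits:** Recursive gradient estimators were developed by Nguyen et al. (2017), Fang et al. (2018), Zhou et al. (2018) and Cutkosky and Orabona (2019). Later work relaxes mean-square smoothness by letting the constant grow with the gradient norm (Chen et al., 2023; Liu et al., 2023) or by using moments of order between one and two (He et al., 2025). These conditions remain linear in $\|x-y\|$, so the example above violates them. The lower bounds of Arjevani et al. (2023), built on the zero-chains of Carmon et al. (2020), correspond to the constant and the linear modulus in our formula.

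**Discontinuous stochastic gradients:** The contrast between difference variances of order $r^2$ and $r$ is classical in simulation with common random numbers (Glasserman and Yao, 1992). Updates that are continuous only on average have been studied in stochastic approximation (Chau et al., 2019) and in Langevin algorithms for ReLU networks (Lim et al., 2024). Methods for non-smooth objectives find $(\delta,\epsilon)$-Goldstein stationary points with $O(\delta^{-1}\epsilon^{-3})$ gradients (Cutkosky et al., 2023), which is optimal (see also Kornowski, 2026). For a smooth $F$, one must take $\delta\approx\epsilon/L$, and this returns $O(\epsilon^{-4})$.

**Multilevel estimators:** Our algorithm combines known devices. Axelrod et al. (2020) sum gradient differences along the binary expansion of time for submodular minimization. Asi et al. (2021) and Arora et al. (2023) use related trees in private optimization. Our batch sizes follow the allocation rule of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), whose upper bound also has a squared logarithm in the borderline case. We prove that, for Problem (1), this allocation cannot be improved by any algorithm.

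## 2 Preliminaries

**Notations:** We write $[J]=\{1,\dots,J\}$, and all norms on vectors are Euclidean. The letters $c,C$ denote positive universal constants whose values may change between occurrences. We use the convention $0/\|0\|=0$.

### 2.1 Moduli of Continuity

**Definition 2.1.** A *modulus* is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is non-increasing. For a modulus $\omega$, put

$$\phi(r)=\frac{\omega(r)}{\sqrt r},\qquad I_\omega(a,b)=\int_a^b\frac{\omega(r)}{r^{3/2}}\,dr .$$

The monotonicity conditions cost no generality. The exact mean-square modulus $\omega_0$ of a random field on $\mathbb R^d$ is non-decreasing and subadditive. Unless it vanishes, $\sup_{\lambda\ge1}\omega_0(\lambda r)/\lambda$ is therefore a modulus between $\omega_0$ and $2\omega_0$.

The next two lemmas discretize the integral. Appendix A contains the proofs for this section.

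**Lemma 2.2.** *For all $r>0$, we have $\phi(r)/2\le I_\omega(r,2r)\le\phi(r)$. If $b\ge2a$ and $K\ge1$, then $I_\omega(a/K,Kb)\le C_KI_\omega(a,b)$, where $C_K$ depends only on $K$.*

**Lemma 2.3.** *For every $R\ge1$ there are powers of two $1\le r_1<\dots<r_J\le R$ such that, with $\omega_j=\omega(r_j)$,*

$$\omega_{j+1}\ge2\omega_j,\qquad \frac{\omega_{j+1}}{r_{j+1}}\le\frac{\omega_j}{2r_j},\qquad \sum_{j=1}^J\phi(r_j)\ge\frac{I_\omega(1,R)}{12}.\tag{2}$$

*In particular, $r_{j+1}\ge4r_j$.*

Lemma 2.3 is a version of the discretization of quasi-concave functions used in interpolation theory (Brudnyi and Krugljak, 1991).

### 2.2 Problem Setup

Let $x_0$ be the starting point and $\zeta(x,\xi)=g(x,\xi)-\nabla F(x)$. Assumptions 2–4 concern all $x\neq y$ in a convex set $U$, which is $\mathbb R^d$ unless stated otherwise.

**1. Bounded gap:** $F(x_0)-\inf F\le\Delta$.

**2. Smooth objective:** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$.

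**3. Unbiased gradients with bounded variance:** $\mathbb E\zeta(x,\xi)=0$ and $\mathbb E\|\zeta(x,\xi)\|^2\le\sigma^2$.

**4. Noise modulus:** $\mathbb E\|\zeta(x,\xi)-\zeta(y,\xi)\|^2\le\omega(\|x-y\|)^2$ for a modulus $\omega\le2\sigma$.

The choice $\omega\equiv2\sigma$ adds nothing to Assumption 3. The choice $\omega(r)=\min\{\bar Lr,2\sigma\}$ is mean-square smoothness.

Samples $\xi_1,\xi_2,\dots$ are drawn independently and are hidden from the algorithm. In one *query*, the algorithm chooses a point $x$ and an index $a$, and observes $g(x,\xi_a)$. It may repeat an index as often as it likes.

Let $\mathfrak N(\epsilon)$ be the least $N$ with the following property. In every dimension, some randomized algorithm with at most $N$ queries outputs an $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumptions 1–4.

Gradients with jumps fit these assumptions as follows.

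**Lemma 2.4.** *Suppose $g$ is unbiased on $U$ and has the form*

$$g(x,\xi)=\bar g\big(x,\xi,\operatorname{sgn}h_1(x,\xi),\dots,\operatorname{sgn}h_M(x,\xi)\big).$$

*Suppose that, on $U$:*

- *for every $\xi$ and sign pattern, $\bar g$ is bounded by $G$ and $L_0$-Lipschitz in $x$;*
- *each $h_e(\cdot,\xi)$ is $L_h$-Lipschitz;*
- *$\Pr[|h_e(x,\xi)|\le s]\le\mu s$ for all $e$, $x$ and $s>0$.*

*Then Assumptions 2–4 hold on $U$ with $L=L_0+2GM\mu L_h$, $\sigma=G$ and $\omega(r)=\min\{\sqrt{2GLr},2G\}$.*

In a ReLU network of any depth, the $h_e$ are the pre-activations. The last hypothesis says that they do not concentrate at zero.

## 3 Algorithm and Results

### 3.1 Multilevel SPIDER

> **Algorithm 1: Multilevel SPIDER**
>
> **Input:** $x_0$, step length $\eta$, horizon $T$, batch sizes $B$ and $B_0,B_1,\dots$
>
> **for** $t=0,\dots,T-1$ **do**
>
> - If $t=0$, let $m_0$ be the average of $g(x_0,\xi)$ over $B$ fresh samples.
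> - If $t\ge1$, let $2^v$ be the largest power of two dividing $t$, and let $t'=t-2^v$. Draw $B_v$ fresh samples and set
> $$m_t=m_{t'}+\frac1{B_v}\sum_{\xi}\big(g(x_t,\xi)-g(x_{t'},\xi)\big).$$
> - Set $x_{t+1}=x_t-\eta\,m_t/\|m_t\|$.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{T-1}$.

Ordinary SPIDER always takes $t'=t-1$. Under mean-square smoothness this is efficient, since splitting a segment into short pieces lowers the total variance of the differences.

Under a square-root modulus, splitting leaves the total variance unchanged and multiplies the number of queries. Algorithm 1 therefore crosses long stretches of the trajectory with a single difference. Each $m_t$ involves at most one difference of each length $2^v$, and normalization guarantees $\|x_t-x_{t'}\|\le2^v\eta$.

### 3.2 Convergence Guarantee

Define

$$\mathcal C(\epsilon)=\frac{L\Delta+\sigma^2}{\epsilon^2}+\frac{\Delta}{\epsilon^3}\,I_\omega\!\left(\frac\epsilon L,\frac\Delta\epsilon\right)^2 .$$

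**Theorem 3.1.** *Let $\epsilon^2\le L\Delta/2$. Suppose Assumptions 1–4 hold, where $U$ contains every point within distance $\epsilon/L$ of $\{F\le F(x_0)+\Delta\}$. With suitable parameters, Algorithm 1 makes $O(\mathcal C(\epsilon))$ queries and outputs an $\epsilon$-stationary point with probability at least $3/4$.*

The parameters and all proofs for this section are in Appendix B. Allowing $U\ne\mathbb R^d$ matters for neural networks, whose constants grow with the weights.

**Corollary 3.2.** *Let $\xi=(a,y)$ with $\|a\|\le1$, and suppose $\langle e,a\rangle$ has density at most $\mu_0$ for every unit vector $e$. Let $\mathcal L(\cdot,y)\ge0$ be a loss whose derivative is bounded by $1$ and $1$-Lipschitz. Fix biases $b_1,\dots,b_M\in\{\pm1\}$ and $\lambda>0$. For $x=(c_e,w_e)_{e\in[M]}$, let*

$$F(x)=\mathbb E\,\mathcal L\Big(\sum_{e=1}^Mc_e\max\{\langle w_e,a\rangle+b_e,0\},\,y\Big)+\frac\lambda2\|x\|^2 .$$

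*For all small $\epsilon$, Algorithm 1 finds an $\epsilon$-stationary point with probability at least $3/4$ using $O(\epsilon^{-3}\log^2(1/\epsilon))$ backpropagation calls. The hidden constant depends only on $M,\mu_0,\lambda$ and $F(x_0)<\infty$.*

### 3.3 Matching Lower Bound

**Theorem 3.3.** *There are universal constants $c_0,c>0$ such that, for all $L,\Delta,\sigma>0$, every modulus $\omega\le2\sigma$ and every $\epsilon^2\le c_0L\Delta$,*

$$\mathfrak N(\epsilon)\ge c\,\mathcal C(\epsilon).$$

*Hence $\mathfrak N(\epsilon)=\Theta(\mathcal C(\epsilon))$.*

Evaluating the integral gives the following rates.

**Corollary 3.4.** *Fix $L,\Delta,\sigma,\omega$ and let $\epsilon\to0$. Then $\mathfrak N(\epsilon)=O(\epsilon^{-3})$ if and only if $\int_0^1\omega(r)r^{-3/2}dr<\infty$, and $\mathfrak N(\epsilon)=o(\epsilon^{-4})$ if and only if $\omega(0+)=0$. For $\omega(r)=\min\{Hr^\nu,2\sigma\}$, the complexity is as follows, up to constants depending only on $\nu$.*

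| Exponent | $\mathfrak N(\epsilon)$ |
|---|---|
| $0<\nu<1/2$ | $H^2L^{1-2\nu}\Delta\,\epsilon^{-(4-2\nu)}$ |
| $\nu=1/2$ | $H^2\Delta\,\epsilon^{-3}\log^2\big(\sigma^2L/(H^2\epsilon)\big)$ |
| $1/2<\nu\le1$ | $H^{1/\nu}\sigma^{2-1/\nu}\Delta\,\epsilon^{-3}$ |

The cases $\omega\equiv2\sigma$ and $\nu=1$ recover the two rates of Arjevani et al. (2023).

## 4 Theoretical Analysis

This section explains the arguments and states the lemmas behind them. Their proofs are in Appendix C.

### 4.1 Towards the Upper Bound

Let $e_t=m_t-\nabla F(x_t)$. Our assumptions apply until the stopping time

$$\tau=\min\{t:F(x_t)>F(x_0)+\Delta\},$$

where $\min\emptyset=\infty$. Before $\tau$, we have the usual inequality for normalized steps (Cutkosky and Mehta, 2020).

**Lemma 4.1.** *If $\eta\le\epsilon/L$, then for $n\le\min\{\tau,T\}$,*

$$F(x_n)+\eta\sum_{t<n}\|\nabla F(x_t)\|\le F(x_0)+2\eta\sum_{t<n}\|e_t\|+\frac{L\eta^2n}{2}.$$

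To bound the errors, we truncate the noise at $\tau$ and later use Lemma 4.1 to show that the truncation is inactive. Localization of this kind is used under generalized smoothness by Liu et al. (2023) and Li et al. (2023).

**Lemma 4.2.** *For every $t<T$,*

$$\mathbb E\big[\|e_t\|^2\mathbf 1_{t<\tau}\big]\le\frac{\sigma^2}{B}+\sum_{v:\,2^v\le T}\frac{\omega(2^v\eta)^2}{B_v}.$$

### 4.2 Towards the Lower Bound

Hiding information at a single length scale $r$ leads to a bound of order $\Delta\epsilon^{-3}\phi(r)^2$. We need the square of the *sum* of $\phi$ over scales. This raises two difficulties. All scales must share one budget of function decrease, and a query must be informative about essentially one scale only.

We work in units where the smoothness and the accuracy are constants. Fix a modulus $\omega$ and $R\ge1$, take the scales of Lemma 2.3, and set

$$A=\sum_{j=1}^J\phi(r_j),\qquad \beta_j^2=\frac{\phi(r_j)}{A},\qquad P=16\cdot2^{\lfloor\log_2R\rfloor}.$$

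Thus $\sum_j\beta_j^2=1$. Let $\Lambda=\{(j,k):j\in[J],\ 0\le k<P/r_j\}$. In any expression involving $i\in\Lambda$, the letters $j,k$ refer to $i=(j,k)$, and we call $j$ the *level* of $i$.

**Variables.** A point is $x=(t,z)$, where $t\in\mathbb R$ is a *clock* and $z$ is a list of *registers* in $\mathbb R^D$. The dimension $D$ will be large.

Level $j$ has two input registers $V_{j,0},V_{j,1}$ and a storage register $Y_i$ for each $i=(j,k)$. Write $[i]=(j,k\bmod2)$ for the input register assigned to $i$. Each $i$ has an independent hidden *key* $u_i$, uniform on $\{\pm D^{-1/2}\}^D$.

Let $s=s(z)$ be the distance from $z$ to the convex set where, for all $j$, every level-$j$ register has norm at most $5r_j$.

**The function.** Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[0,1/2]$, is non-increasing on $[0,\infty)$, vanishes on $[1,\infty)$, and satisfies $|\chi'|\le3$. Define

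$$w_i(t)=\chi\Big(\frac{\operatorname{dist}(t,kr_j+P\mathbb Z)}{r_j}\Big),\qquad \psi_i(x)=w_i(t)\,\chi\Big(\frac{s}{r_j}\Big),$$

$$q_i(z)=\Big\langle V_{[i]},\frac{Y_i}{r_j}+3\beta_ju_i\Big\rangle,\qquad W_i(z)=\chi\Big(2\Big\|\frac{Y_i}{\beta_jr_j}-u_i\Big\|\Big).$$

Let $\bar w_j\le2r_j/P$ be the mean of $w_i$ over a period. Let $b_i$ be the $P$-periodic function with $b_i'=w_i-\bar w_j$ and $\min b_i=0$, so that $0\le b_i\le2r_j$. The hard function is

$$F(x)=324\,s^2+\sum_{j}\frac{\|V_{j,0}\|^2+\|V_{j,1}\|^2}{r_j}+\sum_{i\in\Lambda}\Big(\frac{\|Y_i\|^2}{r_j}-\psi_iq_i-1000\,\beta_j^2\,b_i(t)\,W_i\Big).\tag{3}$$

We call the last term in the parentheses *well $i$*. We say that $x$ *opens* $i$ if $\|Y_i/(\beta_jr_j)-u_i\|\le1/2$. If $x$ does not open $i$, then well $i$ vanishes near $x$.

While $w_i(t)=1$, the coupling $q_i$ pulls $Y_i$ into well $i$. An occupied well pushes the clock forward during its own window, and pushes it weakly backward at other times. The clock can therefore rest only if many other wells are occupied too.

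**Lemma 4.3.** *For all $D$ and all keys, $\nabla F$ is $C$-Lipschitz and $F(0)-\inf F\le CR$.*

**Lemma 4.4.** *If $\|\nabla F(x)\|\le1/8$, then $\sum_{i:\,x\text{ opens }i}\beta_j^2r_j\ge P/4$.*

The total weight is $\sum_{i\in\Lambda}\beta_j^2r_j=P$, so a stationary point opens a quarter of the keys by weight.

**The noise.** Let $\mathbb T=(\mathbb R/P\mathbb Z)^2$ be the flat torus, and let $p(x)=(t,\min\{s,P/2\})\in\mathbb T$. The map $p$ is $1$-Lipschitz. Moreover, $\psi_i=\Psi_i\circ p$, where

$$\Psi_i(t,s)=w_i(t)\,\chi\big(\operatorname{dist}(s,P\mathbb Z)/r_j\big).$$

Define stationary covariance kernels on $\mathbb T$ by

$$k_m(p)=\sum_{\theta\in\frac{2\pi}{P}\mathbb Z^2}f_m(\theta)\cos\langle\theta,p\rangle,\qquad f_m(\theta)=\frac{r_m^2/P^2}{(1+r_m^2\|\theta\|^2)^3},$$

$$K_j=\sum_{m=1}^Jc_{jm}k_m,\qquad c_{jm}=\omega_j\omega_m\min\{1,r_m/r_j\}.$$

The term $m=j$ hides level $j$ from differences of length about $r_j$. The other terms hide it from much shorter and much longer differences.

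A sample $\xi$ consists of the following independent objects:

- for each input register $\ell$ of level $j$, a continuous centered Gaussian field $Z_\ell:\mathbb T\to\mathbb R^D$ whose coordinates are independent with covariance $K_j/D$;
- for each $i\in\Lambda$, a vector $\Gamma_i\sim\mathcal N(0,I_D)$.

Let $E_\ell$ embed $\mathbb R^D$ as register $\ell$, and put $\delta=\omega(1)/\sqrt{|\Lambda|}$. The oracle is

$$g(x,\xi)=\nabla F(x)-\sum_\ell E_\ell Z_\ell(p(x))-3\delta\sum_{i\in\Lambda}\beta_j\langle V_{[i]},\Gamma_i\rangle\nabla\psi_i(x).\tag{4}$$

The last sum prevents exact observation of the scalars $\langle V_{[i]},u_i\rangle$.

**Lemma 4.5.** *The noise in (4) is centered and satisfies $\mathbb E\|\zeta(x,\xi)\|^2\le C\omega(R)^2$ and $\mathbb E\|\zeta(x,\xi)-\zeta(x',\xi)\|^2\le C\omega(\|x-x'\|)^2$.*

For a finite $S\subset\mathbb T$ and a function $\varphi$ on $\mathbb T$, define

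$$\|\varphi\|_{j,S}=\sup\Big\{\sum_{p\in S}a_p\varphi(p):\sum_{p,p'\in S}a_pa_{p'}K_j(p-p')\le1\Big\}.$$

All Fourier coefficients of $K_j$ are positive, so its kernel matrix $K_{j,S}$ is invertible and $\|\varphi\|_{j,S}^2=\varphi_S^\top K_{j,S}^{-1}\varphi_S$. This is the signal-to-noise ratio of $\varphi$ when one sample is observed on $S$.

The next lemma is the central estimate. Its right-hand side does not depend on the number of levels.

**Lemma 4.6.** *For every finite $S\subset\mathbb T$, we have $\sum_{i\in\Lambda}\omega_j^2\|\Psi_i\|_{j,S}^2\le C|S|$.*

We convert this into a bound on opened keys by removing one key at a time, a change of measure familiar from bandit lower bounds (Auer et al., 2002).

**Lemma 4.7.** *For every $N$ there is a $D$ such that the output $\hat x$ of any algorithm with at most $N$ queries satisfies*

$$\mathbb E\sum_{i:\,\hat x\text{ opens }i}\beta_j^2r_j\le\frac{CN}{A^2}+\frac P{16}.$$

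Together, Lemmas 4.4 and 4.7 force $N\ge cPA^2$.

## 5 Conclusion

We have determined the complexity of smooth non-convex stochastic optimization for every mean-square modulus of the gradient noise. One integral covers the known $\epsilon^{-4}$ and $\epsilon^{-3}$ rates and everything between them. For the modulus generated by jumping gradients, the answer is $\Theta(\epsilon^{-3}\log^2(1/\epsilon))$.

The lower bound concerns the whole oracle class in high dimension. Its noise is not the gradient of a sample loss, and it does not rule out faster methods for a particular architecture. The algorithm needs to know a valid modulus, and our bounds are for constant success probability. Adapting to an unknown modulus and finding the optimal dependence on the confidence level remain open.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
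- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020.
- Yu. Brudnyi, N. Krugljak. *Interpolation Functors and Interpolation Spaces*. North-Holland, 1991.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- H. Chau, C. Kumar, M. Rásonyi, S. Sabanis. On fixed gain recursive estimators with discontinuity in the parameters. *ESAIM: Probability and Statistics*, 2019.
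- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- P. Glasserman, D. Yao. Some guidelines and guarantees for common random numbers. *Management Science*, 1992.
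- C. He, Z. Lu, D. Sun, Z. Deng. Complexity of normalized stochastic first-order methods with momentum under heavy-tailed noise. Preprint, 2025.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.
- D.-Y. Lim, A. Neufeld, S. Sabanis, Y. Zhang. Non-asymptotic estimates for TUSLA algorithm for non-convex learning with applications to neural networks with ReLU activation function. *IMA Journal of Numerical Analysis*, 2024.
- Z. Liu, S. Jagabathula, Z. Zhou. Near-optimal non-convex stochastic optimization under generalized smoothness. arXiv preprint, 2023.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
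- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

# Supplementary Materials

## A Missing Proofs in Section 2

### A.1 Proof of Lemma 2.2

For $u\in[r,2r]$ we have $\omega(r)\le\omega(u)\le u\,\omega(r)/r$. Integrating gives

$$(2-\sqrt2)\phi(r)\le I_\omega(r,2r)\le(2\sqrt2-2)\phi(r),$$

which implies the first claim.

The two monotonicity conditions give $\phi(r')/\phi(r)\le\max\{r/r',r'/r\}^{1/2}$. Since $I_\omega(a,b)=\int_a^b\phi(r)\,dr/r$,

$$I_\omega(a/K,a)\le\sqrt K\log K\cdot\phi(a),\qquad I_\omega(b,Kb)\le\sqrt{2K}\log K\cdot\phi(b/2).$$

By the first claim, both $\phi(a)$ and $\phi(b/2)$ are at most $2I_\omega(a,b)$. ∎

### A.2 Proof of Lemma 2.3

Call $r<r'$ *separated* if $\omega(r')\ge2\omega(r)$ and $\omega(r')/r'\le\omega(r)/(2r)$. Equivalently,

$$\max\Big\{\frac{\phi(r)}{\phi(r')},\frac{\phi(r')}{\phi(r)}\Big\}\le\frac12\sqrt{r'/r}.$$

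Start with all powers of two in $[1,R]$. Select a remaining $r$ with the largest $\phi(r)$, and remove it together with all remaining scales not separated from it. Repeat until none remain. The selected scales are pairwise separated.

If $r'=2^nr$ is removed with $r$, then $\phi(r')\le\phi(r)$, and failure of separation gives $\phi(r')\le2\cdot2^{-|n|/2}\phi(r)$. Summing over $n\in\mathbb Z$, the scales removed with $r$ have total $\phi$-value at most $12\phi(r)$. By Lemma 2.2, the total over all initial scales is at least $I_\omega(1,R)$. ∎

### A.3 Proof of Lemma 2.4

Let $r=\|x-y\|$. If $h_e$ has different signs at $x$ and $y$, then $|h_e(x,\xi)|\le L_hr$. Hence the sign patterns differ with probability at most $M\mu L_hr$, and

$$\mathbb E\|g(x,\xi)-g(y,\xi)\|\le L_0r+2GM\mu L_hr=Lr.$$

Jensen's inequality gives Assumption 2. Since $\|g\|\le G$,

$$\mathbb E\|g(x,\xi)-g(y,\xi)\|^2\le\min\{2GLr,4G^2\}.$$

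Centering cannot increase a second moment, so Assumptions 3 and 4 follow. ∎

## B Full Statements of Main Theorems and Proofs

### B.1 Upper Bound

**Theorem B.1.** *Under the hypotheses of Theorem 3.1, set*

$$\eta=\frac{\epsilon}{32L},\quad T=\Big\lceil\frac{16\Delta}{\eta\epsilon}\Big\rceil,\quad \gamma=\frac{\epsilon}{1024},\quad \rho_v=2^v\eta,\quad \Sigma=\sum_{v:\,2^v\le T}\phi(\rho_v),$$

$$B=\Big\lceil\frac{2\sigma^2}{\gamma^2}\Big\rceil,\qquad B_v=\Big\lceil\frac{2\Sigma\,\omega(\rho_v)\sqrt{\rho_v}}{\gamma^2}\Big\rceil .$$

*Then Algorithm 1 makes at most $B+4T+4\eta T\Sigma^2/\gamma^2\le C\,\mathcal C(\epsilon)$ queries and succeeds with probability at least $3/4$.*

*Proof.* Note that $16\Delta/\epsilon\le\eta T\le32\Delta/\epsilon$. Lemma 4.2 gives

$$\mathbb E\big[\|e_t\|^2\mathbf 1_{t<\tau}\big]\le\frac{\gamma^2}{2}+\frac{\gamma^2}{2\Sigma}\sum_v\phi(\rho_v)=\gamma^2.$$

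Let $n=\min\{\tau,T\}$. By Markov's inequality, $\sum_{t<n}\|e_t\|\le8T\gamma$ with probability at least $7/8$. On this event, Lemma 4.1 gives

$$F(x_n)+\eta\sum_{t<n}\|\nabla F(x_t)\|\le F(x_0)+\eta T\Big(16\gamma+\frac{L\eta}{2}\Big)\le F(x_0)+\Delta .$$

This rules out $n=\tau$, so $n=T$. By Assumption 1,

$$\frac1T\sum_{t<T}\|\nabla F(x_t)\|\le\frac{2\Delta}{\eta T}\le\frac\epsilon8.$$

At least $7/8$ of the iterates are then $\epsilon$-stationary. The success probability is at least $(7/8)^2>3/4$.

Each value of $v$ occurs at most $T/2^v=\eta T/\rho_v$ times and costs $2B_v$ queries. Summing gives the stated count. Finally, Lemma 2.2 gives $\Sigma\le2I_\omega(\eta,2\eta T)\le CI_\omega(\epsilon/L,\Delta/\epsilon)$. ∎

### B.2 Lower Bound

**Theorem B.2.** *There are universal constants $c_1>0$ and $C_1\ge1$ with the following property. Let $\omega$ be a modulus, $R\ge1$ and $N\le c_1R\,I_\omega(1,R)^2$. In some dimension there is a distribution over instances with smoothness $C_1$, gap at most $C_1R$ at $x_0=0$, variance at most $C_1^2\omega(R)^2$ and noise modulus at most $C_1\omega$, on which every algorithm with at most $N$ queries outputs a $(1/8)$-stationary point with probability at most $1/2$.*

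*Proof.* Use (3) and (4), with $D$ from Lemma 4.7. Lemmas 4.3 and 4.5 give the regularity bounds. By Lemmas 4.4 and 4.7 and Markov's inequality, the success probability is at most

$$\frac{4CN}{PA^2}+\frac14.$$

Since $P\ge8R$ and $A\ge I_\omega(1,R)/12$, this is at most $1/2$ when $c_1$ is small enough. ∎

*Proof of Theorem 3.3.* It suffices to prove each of the three terms separately. We may take $x_0=0$.

**The integral term.** Set

$$\alpha=8\epsilon,\qquad \varrho=\frac{C_1\alpha}{L},\qquad R=\frac{\Delta}{C_1\alpha\varrho},\qquad \tilde\omega(r)=\frac{\omega(\varrho r)}{2C_1\alpha}.$$

If $c_0\le1/(128C_1^2)$, then $R\ge2$. Apply Theorem B.2 to $\tilde\omega$, and rescale each instance to $\alpha\varrho F(x/\varrho)$ with oracle $\alpha g(x/\varrho,\xi)$.

The rescaled instance has smoothness $L$, gap at most $\Delta$, noise modulus at most $\omega/2$, and variance at most $\omega(\varrho R)^2/4\le\sigma^2$. Its $\epsilon$-stationary points correspond to $(1/8)$-stationary points of $F$. Therefore

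$$\mathfrak N(\epsilon)\ge c_1R\,I_{\tilde\omega}(1,R)^2=\frac{c_1\varrho R}{4C_1^2\alpha^2}\,I_\omega(\varrho,\varrho R)^2\ge\frac{c\Delta}{\epsilon^3}\,I_\omega\Big(\frac\epsilon L,\frac\Delta\epsilon\Big)^2 .$$

The last step is Lemma 2.2 with $K=8C_1$.

**The term $L\Delta/\epsilon^2$.** We use Theorem 2 of Carmon et al. (2020) with $p=1$. In a sufficiently large dimension, for every randomized algorithm with exact derivatives there is an $L$-smooth function with gap at most $\Delta$ such that, with probability at least $1/2$, none of the first $cL\Delta/\epsilon^2$ iterates is $\epsilon$-stationary. Exact gradients satisfy Assumptions 3 and 4. Counting the output as one more iterate and decreasing $c_0$ if necessary gives the claim.

**The term $\sigma^2/\epsilon^2$.** On $\mathbb R$, let $F_\pm(x)=Lx^2/2\pm2\epsilon x$ and $g=F_\pm'+\sigma\xi$ with $\xi\sim\mathcal N(0,1)$. Both instances satisfy Assumptions 1–4, and their sets of $\epsilon$-stationary points are disjoint.

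Success on both requires total variation distance at least $1/3$ between the two laws of the observations. Their KL divergence is at most $8N\epsilon^2/\sigma^2$. Pinsker's inequality gives $N\ge\sigma^2/(36\epsilon^2)$. ∎

### B.3 Proofs of the Corollaries

*Proof of Corollary 3.2.* Take $\Delta=F(x_0)$, and let $U$ be the ball of radius $2\sqrt{\Delta/\lambda}+1$ about the origin. It contains the unit neighborhood of $\{F\le2\Delta\}$.

The functions $h_e=\langle w_e,a\rangle+b_e$ are $1$-Lipschitz in $x$. We claim that $\Pr[|h_e|\le s]\le4\mu_0s$.

- If $s\le1/2$ and $\|w_e\|<1/2$, the probability is zero.
- If $s\le1/2$ and $\|w_e\|\ge1/2$, it is at most $2s\mu_0/\|w_e\|\le4\mu_0s$.
- If $s>1/2$, the claim is trivial, because $\|a\|\le1$ forces $\mu_0\ge1/2$.

In particular, at each fixed $x$ the sample loss is almost surely differentiable. It is Lipschitz on bounded sets, uniformly in $\xi$, so dominated convergence shows that backpropagation is unbiased.

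For a fixed sign pattern, the network output is a quadratic polynomial in $x$. Its gradient is bounded and Lipschitz on $U$, with constants depending only on $M$ and the radius of $U$. The same then holds for the gradient of the regularized loss.

Lemma 2.4 now applies. For $\epsilon\le G$, its modulus satisfies

$$I_\omega(\epsilon/L,\Delta/\epsilon)\le\sqrt{2GL}\,\big(\log(2G/\epsilon)+2\big).$$

Theorem 3.1 completes the proof. ∎

*Proof of Corollary 3.4.* Write $I=I_\omega(\epsilon/L,\Delta/\epsilon)$. As $\epsilon\to0$, it increases to $\int_0^\infty\omega(r)r^{-3/2}dr$. This integral converges at infinity because $\omega\le2\sigma$, which proves the first equivalence.

Substituting $r=\epsilon u/L$ and using dominated convergence gives $\sqrt{\epsilon/L}\,I\to2\omega(0+)$. This proves the second equivalence.

For the table, let $\bar r=(2\sigma/H)^{1/\nu}$. Direct integration shows that $I$ has order $H(\epsilon/L)^{\nu-1/2}$, $H\log(\bar rL/\epsilon)$ and $\sigma/\sqrt{\bar r}$ in the three cases, respectively. ∎

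## C Missing Proofs in Section 4

### C.1 Proof of Lemma 4.1

For $t<\min\{\tau,T\}$, the segment from $x_t$ to $x_{t+1}$ lies in $U$. Also,

$$\Big\langle\nabla F(x_t),\frac{m_t}{\|m_t\|}\Big\rangle\ge\|m_t\|-\|e_t\|\ge\|\nabla F(x_t)\|-2\|e_t\|.$$

Smoothness gives $F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|e_t\|+L\eta^2/2$. Sum over $t<n$. ∎

### C.2 Proof of Lemma 4.2

Let $d_0=e_0$. For $t\ge1$, let $d_t=e_t-e_{t'}$, which is the batch average of $\zeta(x_t,\xi)-\zeta(x_{t'},\xi)$.

The points $x_0,\dots,x_t$ and the event $\{t<\tau\}$ are determined before batch $t$ is drawn. Hence $d_t\mathbf 1_{t<\tau}$ is a martingale difference sequence. Its second moment is at most $\sigma^2/B$ for $t=0$. For $t\ge1$ it is at most $\omega(2^v\eta)^2/B_v$, with $v$ as in Algorithm 1.

Let $\mathcal P(t)=\{t,t',t'',\dots,0\}$ be obtained by repeatedly clearing the lowest nonzero binary digit of $t$. This set is deterministic and uses each $v$ at most once. On $\{t<\tau\}$,

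$$e_t=\sum_{n\in\mathcal P(t)}d_n\mathbf 1_{n<\tau}.$$

The summands are orthogonal in $L^2$, which gives the bound. ∎

### C.3 Proof of Lemma 4.3

Call $i=(j,k)$ *active* at $t$ if $\operatorname{dist}(t,kr_j+P\mathbb Z)<r_j$. Inactive indices have $w_i=w_i'=0$. Since $P/r_j$ is even, each input register has at most one active index. At every level, some index has $w_i(t)=1$.

**Gap.** We have $F(0)=0$. Young's inequality gives

$$|q_i|\le\frac{\|V_{[i]}\|^2+\|Y_i\|^2}{r_j}+3\beta_j^2r_j.$$

Each level has at most two active indices and exactly $P/r_j$ wells. Therefore

$$F\ge-\sum_j\beta_j^2(6r_j+2000P)\ge-CR.$$

**Smoothness.** The squared distance to a closed convex set has a $2$-Lipschitz gradient. The sum of the quadratic terms also has a $2$-Lipschitz gradient. We show that the remaining terms of level $j$ have a $(C/r_j)$-Lipschitz gradient, which suffices because $\sum_j1/r_j\le2$.

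The function $\chi(s/r_j)$ is a smooth function of $s^2/r_j^2$ and vanishes for $s\ge r_j$. Thus $\nabla\psi_i$ is bounded by $C/r_j$ and is $(C/r_j^2)$-Lipschitz.

On $\{s<2r_j\}$, level-$j$ registers have norm at most $7r_j$. There we have $|q_i|\le Cr_j$, $\|\nabla q_i\|\le C$ and $\|\nabla^2q_i\|\le C/r_j$. On $\{s>r_j\}$ we have $\psi_i=0$. Near any point, at most three functions $\psi_i$ of level $j$ are nonzero. Hence $\nabla\sum_k\psi_iq_i$ is locally, and therefore globally, $(C/r_j)$-Lipschitz.

It remains to bound the Hessian of $\beta_j^2\sum_kb_i(t)W_i$. We have $\|\nabla W_i\|\le C/(\beta_jr_j)$ and $\|\nabla^2W_i\|\le C/(\beta_jr_j)^2$, and distinct $W_i$ depend on distinct registers.

- The clock entry is at most $\beta_j^2\sum_k|w_i'|\le C/r_j$ in absolute value.
- The register block is block diagonal, with norm at most $\beta_j^2\cdot2r_j\cdot C/(\beta_jr_j)^2\le C/r_j$.
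- The mixed block has norm at most $(C\beta_j/r_j)\big(\sum_k(w_i-\bar w_j)^2\big)^{1/2}\le C/r_j$, because the sum is at most $2+4r_j/P$. ∎

### C.4 Proof of Lemma 4.4

**Step 1: $s=0$.** Suppose $s>0$, and differentiate $F$ along the unit vector $\mathbf n=\nabla s$. The component of $\mathbf n$ in each register is a nonnegative multiple of that register. It is nonzero only for registers of norm greater than $5r_j$, and the wells have zero gradient in such registers.

In such a register, the quadratic term has radial derivative greater than $10$. With the $\psi_i$ held fixed, the couplings have gradient of norm at most $6+3=9$ in that register. Indeed, at most one $\psi_i\ne0$ involves it, and $\psi_i\neq0$ forces all level-$j$ registers to have norm at most $6r_j$. These terms therefore contribute at least the sum of the norms of the components of $\mathbf n$, which is at least $1$.

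It remains to differentiate the $\psi_i$. We have $\chi'(s/r_j)\ne0$ only if $r_j/2<s<r_j$. This holds for at most one level and implies $s>1/2$. At that level $|q_i|\le54r_j$, so the contribution has magnitude at most $2\cdot3\cdot54=324$. It is offset by the derivative $648s>324$ of the first term in (3).

Thus $\langle\nabla F,\mathbf n\rangle\ge1$, a contradiction.

**Step 2: the active registers.** Now $s=0$, so $\psi_i=w_i(t)$ near $x$ and $\nabla(s^2)=0$ at $x$. For an active $i$, write

$$w=w_i(t),\quad v=\frac{V_{[i]}}{\beta_jr_j},\quad y=\frac{Y_i}{\beta_jr_j},\quad d_V=\frac{\nabla_{V_{[i]}}F}{\beta_j},\quad d_Y=\frac{\nabla_{Y_i}F}{\beta_j}.$$

Since $b_i\ge0$ and $\chi$ is non-increasing on $[0,\infty)$, there is $\kappa\ge0$ such that

$$d_V=2v-w(y+3u_i),\qquad d_Y=2y-wv+\kappa(y-u_i).$$

Eliminating $v$ gives

$$d_Y+\frac w2d_V=\Big(2-\frac{w^2}2+\kappa\Big)(y-u_i)+2(1-w^2)u_i.$$

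Let $\gamma_i=(\|d_V\|^2+\|d_Y\|^2)^{1/2}$. Active indices use distinct registers, so

$$\|y-u_i\|\le\gamma_i+\frac43(1-w^2),\qquad \sum_{i\text{ active}}\beta_j^2\gamma_i^2\le\frac1{64}.\tag{5}$$

It follows that $\|y+3u_i\|\le\gamma_i+6$ and $\|v\|\le\gamma_i+3$. Hence $|q_i|\le\beta_j^2r_j(2\gamma_i^2+40)$, and

$$\Big|\sum_iw_i'q_i\Big|\le3\sum_{i\text{ active}}\beta_j^2(2\gamma_i^2+40)\le241.\tag{6}$$

**Step 3: the clock.** At each level, choose an index with $w_i(t)=1$. By (5), it has $W_i=1$ unless $\gamma_i>1/4$. The exceptional levels have total weight $\sum\beta_j^2\le1/4$. Therefore $\sum_i\beta_j^2w_iW_i\ge3/4$.

The clock derivative is

$$\partial_tF=-\sum_iw_i'q_i-1000\sum_i\beta_j^2(w_i-\bar w_j)W_i .$$

Using $|\partial_tF|\le1/8$ and (6), we obtain

$$\sum_i\beta_j^2\bar w_jW_i\ge\frac34-\frac{242}{1000}>\frac12.$$

Finally, $\bar w_j\le2r_j/P$, and $W_i$ is at most the indicator that $x$ opens $i$. ∎

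### C.5 Proof of Lemma 4.5

Since $r_m\le P/16$, comparison with $\int_{\mathbb R^2}(1+\|y\|^2)^{-2}dy$ gives $\sum_\theta f_m(\theta)(1+r_m^2\|\theta\|^2)\le C$. For torus points $p,p'$ at distance at most $r$, it follows that

$$k_m(0)\le C,\qquad k_m(0)-k_m(p-p')\le C\min\{1,r/r_m\}^2.$$

In particular, the Gaussian fields have continuous versions. By (2),

$$\sum_jc_{jm}=\omega_m\Big(\sum_{j\le m}\omega_j+r_m\sum_{j>m}\frac{\omega_j}{r_j}\Big)\le3\omega_m^2.$$

The fields $Z_\ell$ therefore have total variance at most $C\sum_m\omega_m^2\le C\omega(R)^2$. Between points at distance $r$, their total mean-square increment is at most

$$C\sum_{m:\,r_m\le r}\omega_m^2+C\sum_{m:\,r_m>r}\Big(\frac{r\,\omega_m}{r_m}\Big)^2\le C\omega(r)^2.$$

Here each sum is dominated by a geometric series, by (2), and its largest term is at most $\omega(r)^2$.

By the bounds in Appendix C.3, each map $x\mapsto\nabla\psi_i(x)V_{[i]}^\top$ is bounded by $C$ and $C$-Lipschitz in Frobenius norm. The $\Gamma_i$ are independent, so the last sum in (4) has variance at most $C\delta^2|\Lambda|=C\omega(1)^2$. Its mean-square increments are at most $C\omega(1)^2\min\{1,r\}^2\le C\omega(r)^2$. ∎

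### C.6 Proof of Lemma 4.6

**Step 1: the cost of a bump.** Suppose $\varphi$ is smooth, is supported in a disc of radius $2r_m$, and satisfies $|\partial^\alpha\varphi|\le\kappa r_m^{-|\alpha|}$ for $|\alpha|\le3$. We claim that

$$\|\varphi\|_{j,S}^2\le C\kappa^2/c_{jm}.\tag{7}$$

Write $\varphi(p)=\sum_\theta\hat\varphi(\theta)e^{\mathrm i\langle\theta,p\rangle}$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_{p\in S}a_p\varphi(p)\Big)^2\le\Big(\sum_\theta\frac{|\hat\varphi(\theta)|^2}{f_m(\theta)}\Big)\sum_{p,p'\in S}a_pa_{p'}k_m(p-p').$$

By Parseval's identity, the first factor is at most

$$C\sum_{|\alpha|\le3}r_m^{2|\alpha|-2}\int_{\mathbb T}|\partial^\alpha\varphi|^2\le C\kappa^2.$$

Since $K_j-c_{jm}k_m$ is positive semidefinite, (7) follows. Taking $m=j$ gives

$$\omega_j^2\|\Psi_i\|_{j,S}^2\le C.\tag{8}$$

**Step 2: charging to a spanning tree.** Let $\mathcal B_i$ be the closed disc of radius $2r_j$ about $(kr_j,0)$. The function $\Psi_i$ is supported in the concentric disc of radius $\sqrt2r_j$. Each point of $\mathbb T$ lies in at most five discs $\mathcal B_i$ per level.

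Fix a minimum spanning tree of $S$ in the torus metric. For an edge $e$ of length $|e|$, let $\iota(e)=\#\{m\in[J]:r_m<|e|\}$. Say that $e$ *touches* $\mathcal B_i$ if it has an endpoint there. Define

$$\Theta_i=2^{j-J}|S\cap\mathcal B_i|+\sum_{e\text{ touches }\mathcal B_i}2^{-|j-\iota(e)|}.$$

Each point contributes at most $5\cdot2$ to $\sum_i\Theta_i$, and each edge at most $10\cdot3$. Hence $\sum_i\Theta_i\le40|S|$, and it suffices to prove

$$\omega_j^2\|\Psi_i\|_{j,S}^2\le C\Theta_i.\tag{9}$$

This is trivial if $\Psi_i$ vanishes on $S$, and it follows from (8) if $\Theta_i>1/8$. Otherwise, choose $p_0\in S$ with $\Psi_i(p_0)\ne0$ and the integer $l\ge3$ with $2^{-l-1}<\Theta_i\le2^{-l}$.

**Step 3: a small charge implies an isolated cluster.** Put $n=j+l$ and $m=j-l+2$. The first term of $\Theta_i$ shows that $n\le J$. The second shows that every edge touching $\mathcal B_i$ is either *short*, with $\iota(e)\le j-l$, or *long*, with $\iota(e)\ge n$. Long edges have length greater than $r_n$.

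If short edges exist, then $2\le m\le j-1$, and their total length is at most

$$\sum_{e\text{ short}}r_{\iota(e)+1}\le r_m\sum_{e\text{ short}}2^{\iota(e)+1-m}\le2^{l-1}\Theta_i\,r_m\le\frac{r_m}2 .$$

Let $Q$ be the set of points reachable from $p_0$ through short edges. Either $Q=\{p_0\}$, or $Q$ lies within $r_m/2\le r_j/8$ of $p_0$. In both cases $Q\subset\mathcal B_i$, so every tree edge leaving $Q$ is long.

A minimum spanning tree contains a shortest edge across every cut. Hence all points of $S\setminus Q$ are at distance greater than $r_n\ge64r_j$ from $Q$. In particular, $\Psi_i$ vanishes on them.

**Step 4: interpolation at other scales.** Write $\chi_h(p)=\chi(\operatorname{dist}(p,p_0)/r_h)$. By Step 3, on $S$ we have

$$\Psi_i=\Psi_i(p_0)\chi_n+\big(\Psi_i-\Psi_i(p_0)\big)\chi_m,$$

where the second term is omitted if $Q=\{p_0\}$.

The first term satisfies the hypothesis of Step 1 at scale $r_n$ with $\kappa=C$. The second satisfies it at scale $r_m$ with $\kappa=Cr_m/r_j$. The seminorm depends only on values on $S$, so (7) and (2) give

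$$\omega_j^2\|\Psi_i\|_{j,S}^2\le C\Big(\frac{\omega_j}{\omega_n}+\frac{\omega_j/r_j}{\omega_m/r_m}\Big)\le C\big(2^{-l}+2^{-(l-2)}\big)\le C\Theta_i.$$

This proves (9). ∎

### C.7 Proof of Lemma 4.7

By conditioning on its randomness, assume the algorithm is deterministic. Number the samples in order of first use, so that their indices lie in $[N]$. Let $S_a\subset\mathbb T$ be the set of values $p(x)$ over all queries with sample $a$. Then $\sum_a|S_a|\le N$.

**Step 1: the observations.** Define an *extended transcript* as follows. It begins with the noisy copies $\tilde u_{i,a}=u_i+\delta\Gamma_{i,a}$ for all $i\in\Lambda$ and $a\in[N]$. For each query $(x,a)$, it then records, for every input register $\ell$,

$$O_\ell=\sum_{i:\,[i]=\ell}3\beta_j\Psi_i(p(x))u_i+Z_{\ell,a}(p(x)).$$

By (3) and (4), the oracle's answer is the sum of three parts: a known function of $x$, the gradient of the wells, and

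$$-\sum_\ell E_\ell O_\ell-3\sum_i\beta_j\langle V_{[i]},\tilde u_{i,a}\rangle\nabla\psi_i(x).$$

**Step 2: removing one key.** Fix $i$. Consider a simulator that knows all keys except $u_i$. It reads the extended transcript and gives the algorithm the corresponding answers with well $i$ omitted. Treat the output as one more point, and stop just before answering the first point that opens $i$. Let $\mathcal H_i$ be the event that such a point occurs.

Let $\mathbb P$ be the joint law of the keys and the stopped transcript. Up to stopping, the simulated and real runs coincide. Hence $\Pr[\hat x\text{ opens }i]\le\mathbb P(\mathcal H_i)$.

Let $\mathbb Q$ be the corresponding law when $u_i$ is replaced by zero in the noisy copies and in $O_{[i]}$, with the stopping rule unchanged. In this experiment the unstopped run is independent of $u_i$.

If $\|y-u_i\|\le1/2$, then $\langle u_i,y/\|y\|\rangle\ge\sqrt3/2$. For fixed $y$, Hoeffding's inequality bounds the probability of this by $e^{-3D/8}$. Thus, for large $D$,

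$$\mathbb Q(\mathcal H_i)\le(N+1)e^{-3D/8}\le e^{-D/4}.\tag{10}$$

**Step 3: the divergence.** Condition on all keys and apply the chain rule for KL divergence. The noisy copies contribute $N/(2\delta^2)$.

Consider a query at torus point $p$, using a sample previously observed on the set $S$. If $p\in S$, the observation repeats an earlier one under both laws and contributes nothing.

Otherwise, only the conditional law of $O_{[i]}$ differs. Let $\mathbf k=(K_j(p-p'))_{p'\in S}$. Under both laws, $O_{[i]}$ is conditionally Gaussian with covariance $\big(K_j(0)-\mathbf k^\top K_{j,S}^{-1}\mathbf k\big)I_D/D$. The two means differ by

$$3\beta_j\big(\Psi_i(p)-\mathbf k^\top K_{j,S}^{-1}(\Psi_i)_S\big)u_i.$$

By the Schur complement formula, this query contributes

$$\frac{9\beta_j^2D}{2}\Big(\|\Psi_i\|_{j,S\cup\{p\}}^2-\|\Psi_i\|_{j,S}^2\Big).$$

These nonnegative terms telescope for each sample. Under $\mathbb P$, the stopped query sets are contained in the sets $S_a$ of the real run. Therefore

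$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{N}{2\delta^2}+\frac{9\beta_j^2D}{2}\,\mathbb E\sum_a\|\Psi_i\|_{j,S_a}^2,\tag{11}$$

where the expectation refers to the real run, and so is taken under the same law for every $i$.

**Step 4: summing over keys.** Data processing gives

$$\mathbb P(\mathcal H_i)\log\frac1{\mathbb Q(\mathcal H_i)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2.$$

The number $\delta$ does not depend on $D$. We may thus choose $D$ so that (10) holds and $(2N/\delta^2+4\log2)/D\le1/16$. Then (10) and (11) yield

$$\Pr[\hat x\text{ opens }i]\le18\beta_j^2\,\mathbb E\sum_a\|\Psi_i\|_{j,S_a}^2+\frac1{16}.$$

Multiply by $\beta_j^2r_j$ and sum over $i$. Since $\beta_j^4r_j=\omega_j^2/A^2$ and $\sum_i\beta_j^2r_j=P$, Lemma 4.6 gives

$$\mathbb E\sum_{i:\,\hat x\text{ opens }i}\beta_j^2r_j\le\frac{18}{A^2}\,\mathbb E\sum_a\sum_i\omega_j^2\|\Psi_i\|_{j,S_a}^2+\frac P{16}\le\frac{CN}{A^2}+\frac P{16}.$$

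∎
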